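# The Price of a Single Tree: Irrevocable Branching in Warm-Started Mixed Integer Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hassanzadeh and Ralphs solve all subproblems of a generalized Benders' method in one branch-and-bound tree, which is only ever extended. We ask how this tree compares with the smallest single tree that could have been chosen in hindsight, when the integer variables are binary and future right-hand sides are unknown.

We construct problems of polynomial size with $k$ right-hand sides, each solved by one branching and all solved together by a balanced tree with $2k$ leaves. Every randomized rule can nevertheless be forced to build $(1-\varepsilon)2^k$ leaves with probability $1-\varepsilon$, even if it uses arbitrary disjunctions on the integer variables. The most naive rule builds at most $2^k$. We determine the effect of restarts with the same precision.

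If the right-hand sides arrive in random order and one variable-branching tree of logarithmic depth serves them all, quasi-polynomial size is achievable with high probability. For variable branching, we prove a nearly matching lower bound when each right-hand side is solved by one branching.

## 1 Introduction

We consider a mixed integer linear optimization problem (MILP) with value function

$$\phi(\beta)=\min\{q^\top y \mid Wy=\beta,\ y=(u,y_C),\ u\in\{0,1\}^n,\ y_C\ge 0\},\tag{RV}$$

which is to be evaluated at right-hand sides $\beta^1,\dots,\beta^k$. Such sequences arise when (RV) is the second stage of a stochastic optimization problem.

The LP relaxations at the leaves of a branch-and-bound tree give a lower approximation of $\phi$. The tree is *strong* at $\beta$ if this approximation is exact there. Hassanzadeh and Ralphs (2014) base their generalization of Benders' method on one tree, extended after each new right-hand side until it is strong at that point too. They prove that the method converges and that, under a finiteness assumption, some single tree is strong everywhere.

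Such a tree can become large for two reasons. The first is that no small tree serves all the right-hand sides.

*Example 1.* Let $n=k$ and

$$\phi(\beta)=\min\{\tau\ge0\mid \tau+2u_j\ge\beta_j,\ \tau+2(1-u_j)\ge\beta_j\ \ \forall j,\ u\in\{0,1\}^k\}.$$

At the unit vector $e_j$ the value is 1, and a face of the cube has a positive LP bound exactly when it fixes $u_j$. Each $e_j$ is solved by one branching, but a variable-branching tree that is strong at all of them has $2^k$ leaves. ■

No branching rule is at fault in Example 1. The second reason is particular to warm starting. A small common tree may exist, but the branchings for $\beta^j$ are made before $\beta^{j+1}$ is known and are never undone. This raises the question studied here.

> *If one small tree is strong at all the right-hand sides that arise, can a continuously refined tree be kept small?*

We make the following assumptions.

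**A1** The integer variables are binary, and $\phi$ is finite at each right-hand side presented.

**A2** The rule that builds the tree knows $W$, $q$, $k$ and the right-hand sides presented so far. It may use randomness and unlimited computation.

**A3** The right-hand sides are fixed before the rule makes its random choices.

Let $t$ bound the number of leaves needed for each right-hand side alone. Attaching a fresh tree below every leaf at every step gives at most $t^k$ leaves. Theorem 1 shows that, for $t$ and $k$ powers of two, no rule improves on this by even a constant factor in the worst case. This holds even when a balanced tree with $tk$ leaves serves the entire sequence. With $\rho$ restarts, the answer is $t^{\lceil k/(\rho+1)\rceil}$.

The order of arrival is responsible. For $t=2$, the same right-hand sides in random order can be served with $2^{O(\log^3k)}$ leaves.

Section 2 reviews related work. Section 3 defines the model and the MILPs used in the lower bounds. Section 4 proves Theorem 1, applies it to Benders' method, and gives an upper bound independent of $k$. Section 5 treats random order, and Section 6 discusses limitations. Logarithms are to base 2.

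## 2 Related Work

Dual functions from branch-and-bound trees go back to Wolsey (1981) and Schrage and Wolsey (1985). Warm starting from an earlier tree was implemented by Ralphs and Güzelsoy (2006), Gamrath et al. (2015), and Marcucci and Tedrake (2021). Kelley et al. (2025) reuse earlier disjunctions to generate cuts, and Deza et al. (2026) extend tree-based bounds to perturbations of all the data. Muñoz et al. (2022) study the compression of a finished tree. To our knowledge, a warm-started tree has not previously been compared with the best single tree in hindsight.

For a single instance, exponential lower bounds with general disjunctions were proved by Dadush and Tiwari (2020) and Dey et al. (2023). On those instances every tree is large. Dey et al. (2024) and Cheng and Basu (2026) exhibit exponential gaps for particular selection rules. In our setting a small tree exists, and the bound applies to every rule.

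The closest online problem is set cover (Alon et al., 2009; Korman, 2004). There the loss against hindsight is polylogarithmic, and Gupta et al. (2021) showed that random order saves a logarithmic factor. For trees, we find an exponential loss that random order reduces to a quasi-polynomial one when the common tree is shallow.

We borrow several tools:

- Lemma 1 uses the averaging of binary points familiar from the single-instance lower bounds.
- Theorem 1 uses the principle of Yao (1977) and a second moment comparison between a planted and a uniform distribution. For planting, see Achlioptas and Coja-Oghlan (2008). Blanc and Valiant (2024) simulate adaptive adversaries by oblivious ones in a different, statistical setting.
- Theorem 2 applies a randomized form of the halving method (Littlestone, 1988).
- Theorem 3 uses the double-sample argument of Vapnik and Chervonenkis (1971).
- Theorem 4 uses the parity substitution that converts depth into size in proof complexity (Urquhart, 2011).

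## 3 Refinement Rules and Their Dual Functions

For a polyhedron $Q\subseteq[0,1]^n$, let $\phi_Q(\beta)$ be the value of the LP obtained from (RV) by replacing $u\in\{0,1\}^n$ with $u\in Q$. We say $Q$ is *fathomed* at $\beta$ if $\phi_Q(\beta)\ge\phi(\beta)$. Any polyhedron contained in a fathomed one is fathomed.

A *tree* is a finite rooted tree of polyhedra with root $[0,1]^n$. The children of an internal node are ordered, lie inside that node, and together contain all its binary points. This allows split and multiway disjunctions, as well as cuts in $u$ that remove no binary point of the node. A tree is *simple* if every internal node branches on one unfixed variable.

We write $|T|$ for the number of leaves of $T$. Its dual function is

$$\underline\phi_T(\beta)=\min\{\phi_Q(\beta)\mid Q\text{ a leaf of }T\}\le\phi(\beta).$$

For simple trees, this is the strengthened function (4.11) of Hassanzadeh and Ralphs (2014). The tree is strong at $\beta$ exactly when all its leaves are fathomed at $\beta$.

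**Definition 1** *A* refinement rule *starts from the one-node tree $T_0$. On receiving $\beta^j$, it produces a tree $T_j$ that is strong at $\beta^j$. Step $j$ is a* restart *if $T_j$ is not obtained from $T_{j-1}$ by adding (possibly no) descendants to its leaves.*

Without restarts, $T_j$ is strong at all of $\beta^1,\dots,\beta^j$.

To *attach* a simple tree $S$ to a leaf of a simple tree, we repeat the branchings of $S$ below that leaf and skip variables that are already fixed. This replaces the leaf with at most $|S|$ leaves, each contained in a leaf of $S$.

Suppose each $\beta^j$ has a strong simple tree with at most $t$ leaves. Attaching these trees to all leaves, with $\rho$ evenly spaced restarts, gives

$$\max_j|T_j|\le t^{\lceil k/(\rho+1)\rceil}.\tag{3.1}$$

Our lower bounds use the following MILPs. Let $\mathcal F$ be a family of $m$ nonempty proper faces of the cube. For $F\in\mathcal F$, let $\delta_F(u)$ be the sum of $u_v$ over the variables that $F$ fixes to 0, plus the sum of $1-u_v$ over those it fixes to 1. Define

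$$\phi(\beta)=\min\{\tau\ge0\mid \tau+m\,\delta_F(u)\ge\beta_F\ \ \forall F\in\mathcal F,\ u\in\{0,1\}^n\}.\tag{3.2}$$

This takes the form (RV) after adding slacks and shifting $\beta$ by a constant vector. It is finite for every $\beta$.

A *cover* is a subfamily $C\subseteq\mathcal F$ whose faces together contain all binary points. We identify a cover with its indicator vector, used as a right-hand side.

**Lemma 1** *Let $C$ be a cover. Then $\phi(C)=1$, and every polyhedron contained in a face of $C$ is fathomed at $C$. Conversely, if $\phi_Q(C)>0$, then a single face of $C$ contains all binary points of $Q$.*

**Proof.** The value $\tau=1$ is always feasible, and $u\in F\in C$ forces $\tau\ge1$. This gives the first two claims.

For the converse, suppose that for each $F\in C$ there is a binary point $u^F\in Q\setminus F$. Let $\bar u\in Q$ be the average of these points. Each $\delta_F$ is affine and nonnegative on the cube, and $\delta_F(u^F)\ge1$. Hence $\delta_F(\bar u)\ge1/m$ for all $F\in C$, so $\tau=0$ is feasible at $\bar u$. ■

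In particular, the root bound at a cover is 0.

## 4 Right-Hand Sides in Arbitrary Order

We now show that (3.1) cannot be improved, even when there is a small, balanced common tree.

**Theorem 1** *Let $k,t\ge2$ be powers of two and let $0<\varepsilon<1$. There is a problem of the form (3.2), of size polynomial in $k$, $t$ and $1/\varepsilon$, with the following property. For every $\rho\ge0$ and every randomized refinement rule making at most $\rho$ restarts, there are covers $\beta^1,\dots,\beta^k$ such that*

*(a) each $\beta^j$ has a strong simple tree with $t$ leaves;*

*(b) one simple tree with $tk$ leaves and depth $\log(tk)$ is strong at every $\beta^j$;*

*(c) with probability at least $1-\varepsilon$,*
$$\max_j|T_j|\ge(1-\varepsilon)\,t^{\lceil k/(\rho+1)\rceil}.$$

*This remains true for rules that, on sequences of covers, only ensure $\underline\phi_{T_j}(\beta^j)>0$.*

We first describe the construction and then prove three lemmas. Put

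$$\eta=\frac{\varepsilon^2}{k},\qquad \nu=\frac{4k^2}{\eta},\qquad N=\left\lceil\frac{4k^3t\nu^2}{\eta}\right\rceil,\qquad p=\frac{\nu}{N}.\tag{4.1}$$

Take a complete binary tree with leaves $1,\dots,k$ from left to right. For an internal node $a$, let $I_a^0$ and $I_a^1$ be the sets of leaves below its left and right child.

Each internal node $a$ has a *pool* $V_a$ of $N$ binary variables, and $V$ denotes the union of the pools. Each leaf $j$ has a *block* $Z_j$ of $\log t$ further variables. All pools and blocks are disjoint. The family $\mathcal F$ consists of the faces that fix one pool variable and the faces that fix one entire block.

Given *keys* $g_a\in V_a$ and *lifetimes* $\lambda\in\{1,\dots,k\}^V$, the cover $C_j$ consists of

1. the $t$ faces that fix $Z_j$;
2. the faces $\{u_v=1\}$ with $v\in V_a$, $j\in I_a^0$ and $\lambda_v\ge j$;
3. the faces $\{u_{g_a}=0\}$ with $j\in I_a^1$.

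Two facts describe what the rule can know at step $j$:

- The covers $C_1,\dots,C_j$ depend on $\lambda$ only through the sets $\{v\mid\lambda_v\ge i\}$ for $i\le j$.
- If $j\in I_a^0$, then for given $\lambda$ these covers do not depend on $g_a$.

A random instance $\omega=(g,\lambda)$ is drawn as follows. The keys are independent and uniform in their pools, and each has lifetime $k$. All other lifetimes are independent and uniform on $\{1,\dots,k\}$. We write $G$ for the set of keys.

The idea is that a leaf on which the keys are 1 must, at step $j$, either fix $Z_j$ or rely on a pool variable being 1. An adversary who could see the tree would end that variable's lifetime at once. Under A3 we have no such adversary. We show instead that random lifetimes already behave this way at enough points of the cube.

Fix a deterministic rule. Route each binary point from the root, always to the first child that contains it. By Lemma 1, some face of $C_j$ contains all binary points of the leaf of $T_j$ that it reaches. The first such face, in a fixed ordering of $\mathcal F$, is the point's *witness* at step $j$. A witness contains the point and depends on the point only through its leaf.

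Fix an interval $J$ of $w$ steps. Let $z$ range over the $t^w$ assignments to the blocks $Z_j$ with $j\in J$. For $O\subseteq V$, let $u(O,z)$ be the point that equals $z$ on these blocks, 1 on $O$, and 0 elsewhere.

For $Y\subseteq V\setminus G$, the witnesses of the pair $(Y,z)$ are those of $u(Y\cup G,z)$. The pair *matches* $\omega$ if, for all $v\in Y$ and $1\le j<k$,

$$\lambda_v\ge j+1\iff\{u_v=1\}\text{ is not its witness at any of the steps }1,\dots,j.\tag{4.2}$$

**Lemma 2** *Fix the keys, two pairs $(Y,z)$ and $(Y',z')$, and all lifetimes outside $Y\cup Y'$. At most one choice of the remaining lifetimes makes both pairs match. If the pairs are equal, exactly one does. Consequently,*

$$\mathbb E\big[k^{|Y|+|Y'|}\,\mathbf 1\{\text{both match}\}\ \big|\ g\big]\le k^{|Y\cap Y'|}.\tag{4.3}$$

**Proof.** The sets $\{v\mid\lambda_v\ge i\}$ for $i\le j$ determine all witnesses through step $j$. By (4.2), these witnesses determine the set for $i=j+1$. The set for $i=1$ is $V$, so uniqueness follows by induction.

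For a single pair, the same recursion produces nested sets and hence a solution. Finally, each choice of lifetimes on $Y\cup Y'$ has probability $k^{-|Y\cup Y'|}$, which gives (4.3). ■

A pair is *clean* if it matches and none of its witnesses is $\{u_v=1\}$ with $v$ a key. A face of type 3 is never a witness of a pair, since the keys equal 1 at its point. Every witness of a clean pair is therefore a block face or a face $\{u_v=1\}$ with $v\in Y$. By (4.2), each such $v$ occurs at only one step, because its face belongs to no later cover.

Let $Y$ contain each element of $V\setminus G$ independently with probability $p$, and define

$$\mu_z(\omega)=\mathbb E_Y\big[k^{|Y|}\,\mathbf 1\{(Y,z)\text{ is clean}\}\big].$$

**Lemma 3** *For every $z$, we have $\mathbb E\,\mu_z\ge1-\eta/4$.*

**Proof.** By Lemma 2, $\mathbb E\,\mu_z$ is the probability that $(Y,z)$ is clean in the following experiment. Draw the keys, the set $Y$, and the lifetimes outside $Y$ as above. Then define the lifetimes in $Y$ by (4.2).

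Put $O=Y\cup G$. Modify the experiment by applying (4.2) to every $v\in O$, keys included. The $C_j$ are still covers, so witnesses remain defined. The two experiments have the same covers and witnesses up to and including the first step at which a key supplies the witness. It therefore suffices to bound the probability of such a step in the modified experiment.

Condition on $O$ and on the lifetimes outside $O$. The keys are then independent, and $g_a$ is uniform on $O\cap V_a$.

The face $\{u_{g_a}=1\}$ can be a witness only at a step $j\in I_a^0$. In the modified experiment, the witness at such a step is determined by $O$, the lifetimes outside $O$, and the keys other than $g_a$. It therefore equals $\{u_{g_a}=1\}$ with conditional probability at most $1/|O\cap V_a|$.

Since $|O\cap V_a|$ is distributed as $1+\mathrm{Bin}(N-1,p)$,

$$\mathbb E\,\frac1{|O\cap V_a|}=\frac{1-(1-p)^N}{pN}\le\frac1\nu.$$

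Summing over at most $k^2$ choices of $(a,j)$ bounds the failure probability by $k^2/\nu=\eta/4$. ■

Let $T$ be the tree at the last step of $J$. Let $\mathcal E$ be the event that no step of $J$, except possibly the first, is a restart.

**Lemma 4** $\ \mathbb E\big[(t^w-|T|)^+\,\mathbf 1_{\mathcal E}\big]\le\eta\,t^w.$

**Proof.** For a leaf $Q$ of $T$, let $\mu_{z,Q}$ be the part of $\mu_z$ contributed by sets $Y$ for which $u(Y\cup G,z)$ is routed to $Q$. Put

$$D=\sum_Q\sum_{z\ne z'}\mu_{z,Q}\,\mu_{z',Q},$$

where the inner sum is over ordered pairs. Apply $1\ge2x-x^2$ with $x=\sum_z\mu_{z,Q}$ and sum over the leaves. Since $\sum_Q\mu_{z,Q}^2\le\mu_z^2$, we obtain

$$|T|\ge\sum_z(2\mu_z-\mu_z^2)-D=t^w-\sum_z(1-\mu_z)^2-D.\tag{4.4}$$

Given the keys, let $Y'$ be an independent copy of $Y$ and put $H=|Y\cap Y'|$. Then $H$ is binomial with at most $kN$ trials and success probability $p^2$. By (4.3), $\mathbb E\,\mu_z^2\le\mathbb E\,k^H$. Together with Lemma 3, this gives

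$$\mathbb E(1-\mu_z)^2\le\mathbb E\,k^H-1+\eta/2.\tag{4.5}$$

To bound $D$, suppose that $\mathcal E$ holds and that clean pairs $(Y,z)$ and $(Y',z')$ reach the same leaf of $T$. They then share a leaf, and hence a witness, at every step of $J$.

If $z$ and $z'$ differ on $Z_j$, the witness at step $j$ cannot be a block face. It must be $\{u_v=1\}$ for some $v\in Y\cap Y'$, and different steps give different $v$. Thus $z$ and $z'$ differ on at most $H$ blocks.

For given $z$ and $H$, at most $(1+k(t-1))^H-1\le(kt)^H-1$ assignments $z'\ne z$ satisfy this condition. The condition does not involve $\lambda$, so (4.3) gives

$$\mathbb E[D\,\mathbf 1_{\mathcal E}]\le t^w\,\mathbb E\big[k^H\big((kt)^H-1\big)\big].\tag{4.6}$$

Both terms subtracted in (4.4) are nonnegative. Combining (4.4)–(4.6), the terms $\mathbb E\,k^H$ cancel and

$$\mathbb E\big[(t^w-|T|)^+\mathbf 1_{\mathcal E}\big]\le t^w\big(\mathbb E(k^2t)^H-1+\eta/2\big).$$

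By (4.1), $\mathbb E(k^2t)^H\le\exp(k^3tp^2N)\le e^{\eta/4}\le1+\eta/2$, which proves the lemma. ■

**Proof of Theorem 1.** Take $\beta^j=C_j$ for an instance $\omega$ drawn as above. Branching on all of $Z_j$ gives (a).

For (b), follow the complete binary tree. At node $a$, branch on $u_{g_a}$, sending 0 to the left and 1 to the right. At leaf $i$, branch on all of $Z_i$. The resulting tree has $tk$ leaves and depth $\log(tk)$.

Consider $C_j$ and a leaf below position $i$. If $i=j$, the leaf lies in a face of type 1. Otherwise, let $a$ be the lowest common ancestor of $i$ and $j$.

- If $j\in I_a^0$, the leaf has $u_{g_a}=1$. This is a face of type 2, because keys have lifetime $k$.
- If $j\in I_a^1$, the leaf has $u_{g_a}=0$, which is a face of type 3.

By Lemma 1, the tree is strong at $C_j$.

For (c), let $w=\lceil k/(\rho+1)\rceil$ and first let the rule be deterministic. By Lemma 4 and Markov's inequality, each interval of $w$ steps satisfies

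$$\Pr\big[\mathcal E\text{ and }|T|<(1-\varepsilon)t^w\big]\le\eta/\varepsilon=\varepsilon/k.$$

There are at most $k$ such intervals. With at most $\rho$ restarts, $\mathcal E$ holds for at least one of them. Hence the inequality in (c) fails with probability at most $\varepsilon$ over $\omega$.

For a randomized rule, average this bound over its random choices. Some fixed $\omega$ then has failure probability at most $\varepsilon$. The argument needed only the existence of witnesses, which follows from $\underline\phi_{T_j}(C_j)>0$. ■

In Benders' method, the right-hand sides are chosen by the master problem. This does not prevent the growth.

Consider an implementation that extends a single tree $T$ and maintains an approximation $f$ with $0\le f\le\underline\phi_T$ that is exact at all evaluated right-hand sides. Assume that $T$ and $f$ are built from $k$, the second-stage problem, the evaluated right-hand sides and random choices alone. The master problem minimizes first-stage cost plus $f$, with ties broken by index. The method stops when $f$ is already exact at the master's solution.

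**Corollary 1** *For every such implementation, and $k,t,\varepsilon$ as in Theorem 1, there is a two-stage problem with one scenario and $k$ first-stage solutions on which the tree reaches $(1-\varepsilon)t^k$ leaves with probability at least $1-\varepsilon$. The problem has size polynomial in $k$, $t$ and $1/\varepsilon$, and one simple tree with $tk$ leaves is strong at all its first-stage solutions.*

**Proof.** Take the second stage from Theorem 1. Given covers $\beta^1,\dots,\beta^k$, let the first-stage solution $x$ range over the unit vectors $e_1,\dots,e_k$. Give $e_j$ the cost $c_j=j/(k+1)$, and let the second-stage right-hand side be $\sum_jx_j\beta^j$.

While $\underline\phi_T(\beta^j)=0$, the master objective at $e_j$ is $c_j<1$. It is larger at every $e_i$ with $i>j$, and it exceeds 1 wherever $f$ is exact. The master therefore selects an unevaluated index $i\le j$, and the method does not stop. This selection can be computed without knowing $\beta^{j+1},\dots,\beta^k$.

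Define a rule that, on receiving $\beta^j$, continues the method until $\underline\phi_T(\beta^j)>0$. This takes at most $j$ iterations. The rule reproduces the trees of the actual run and makes no restarts, so the last sentence of Theorem 1 applies. ■

For $t=2$, Theorem 1 forces about $2^{s/2}$ leaves when a common tree has $s$ leaves. The next result shows that, for $n$ polynomial in $s$ and fixed $\varepsilon$, this exponent is the worst possible up to a factor $O(\log^2s)$, however long the sequence is.

**Theorem 2** *For every problem (RV) with $n\ge1$ and every $s$, there is a randomized rule that builds simple trees without restarts and has the following property. If a simple tree with at most $s$ leaves is strong at all of $\beta^1,\dots,\beta^k$, then for every $0<\varepsilon<1$, with probability at least $1-\varepsilon$,*

$$|T_k|\le\big((4n)^s/\varepsilon\big)^{\log s}.$$

**Proof.** The number $M$ of simple trees with at most $s$ leaves satisfies $M\le\sum_{i=0}^{s-1}(4n)^i<(4n)^s$. Rank these trees uniformly at random. At step $j$, the *leader* is the highest-ranked tree that is strong at $\beta^1,\dots,\beta^j$. Whenever a new leader appears, attach it to every leaf. If there are $\Lambda$ leaders in all, then $|T_k|\le s^\Lambda$.

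List the $M$ trees by the length of the initial part of the sequence at which they are strong, longest first. The $i$th tree can become leader only if it outranks the preceding $i-1$. These record events are independent and have probabilities $1/i$. Therefore

$$\mathbb E\,2^\Lambda\le\prod_{i=1}^M(1+1/i)=M+1\le(4n)^s.$$

Markov's inequality and the identity $s^\Lambda=(2^\Lambda)^{\log s}$ finish the proof. ■

## 5 Right-Hand Sides in Random Order

We now let an arbitrary multiset of right-hand sides arrive in uniformly random order. By conditioning on the sample, this includes independent draws from an unknown distribution, as when a fixed first-stage solution is evaluated on a stream of scenarios.

The following deterministic rule occasionally attaches a tree that serves everything seen so far, and otherwise repairs only the leaves that need it.

---

**Doubling Rule**

**Step 0. Initialize.** Let $T$ be the one-node tree and set $j:=1$.

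**Step 1. Refine.** Receive $\beta^j$.

a) If $j\in\{1,2,4,\dots\}$, find a simple tree of minimum depth that is strong at $\beta^1,\dots,\beta^j$. Attach it to every leaf of $T$.

b) Otherwise, find a smallest simple tree that is strong at $\beta^j$. Attach it to every leaf that is not fathomed at $\beta^j$.

**Step 2. Continue.** Set $T_j:=T$. Stop if $j=k$. Otherwise, set $j:=j+1$ and go to Step 1.

---

The tree found in Step 1a may fail to be strong at every later right-hand side. The analysis rests on the fact that each individual leaf of it fails rarely.

**Theorem 3** *Suppose one simple tree of depth at most $d$ is strong at all $k$ right-hand sides, and each right-hand side has a strong simple tree with at most $t$ leaves. Let $0<\varepsilon<1$, and put $\kappa=\lfloor\log k\rfloor+1$ and $\Gamma=d\log(2n+1)+\log(\kappa/\varepsilon)$. In uniformly random order, with probability at least $1-\varepsilon$, the Doubling Rule satisfies*

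$$\log|T_k|\le\kappa\,(d+\Gamma\log t).$$

**Proof.** Divide the steps into $\kappa$ epochs $j,\dots,j'$, where $j\in\{1,2,4,\dots\}$ and $j'=\min\{2j-1,k\}$. Call a face *misleading* for an epoch if it is fathomed at $\beta^1,\dots,\beta^j$ but is not fathomed at more than $\Gamma$ of $\beta^{j+1},\dots,\beta^{j'}$.

Fix a face and condition on which items occupy the first $j'$ positions. Suppose the face is not fathomed at exactly $x$ of them. It is misleading only if $x>\Gamma$ and all $x$ items lie in the last $j'-j\le j'/2$ of these positions. This has probability at most $2^{-\Gamma}$.

At most $(2n+1)^d$ faces fix $d$ or fewer variables. With probability at least $1-\kappa(2n+1)^d2^{-\Gamma}=1-\varepsilon$, none of them is misleading for any epoch. Assume this is the case.

The tree attached in Step 1a has depth at most $d$, so it multiplies the number of leaves by at most $2^d$. Each resulting leaf $Q$ lies in a leaf $P$ of the attached tree. The face $P$ fixes at most $d$ variables and is fathomed at $\beta^1,\dots,\beta^j$.

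During the rest of the epoch, $Q$ and its descendants are branched on only at steps where $P$ is not fathomed. There are at most $\Gamma$ such steps, and each multiplies the number of leaves below $Q$ by at most $t$. An epoch therefore multiplies $|T|$ by at most $2^dt^\Gamma$. ■

We can always take $t\le2^d$, so the bound is quasi-polynomial in $n$ and $k$ when $d$ is polylogarithmic and $\varepsilon$ is fixed. For $t=2$ and $d,\log n,\log k=O(L)$, it is $2^{O(L^3)}$. For variable branching, the exponent 3 cannot be lowered.

**Theorem 4** *For every sufficiently large integer $L$, there is a problem (3.2) with $n\le4^L$ and $m\le2n$ that has the following property. For every randomized rule that builds simple trees without restarts, there is a multiset of $k\le2^L$ right-hand sides satisfying the hypotheses of Theorem 3 with $t=2$ and $d=2L$, such that in uniformly random order*

$$\log|T_k|=\Omega(L^3/\log^2L)$$

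*with probability at least $1-5/L$.*

**Proof.** Put $\sigma=L^7$, $r=\lfloor L/\log\sigma\rfloor$ and $K=Lr^2$. Then $\sigma^r\le2^L$ and $K^2/\sigma\le1/L$.

*The instance.* There are $r$ phases. Each phase has $\sigma$ *pairs* of variables and $L$ *bins*, all disjoint. The variables of a bin are indexed by the strings in $\{1,\dots,\sigma\}^r$. Thus $n=r(2\sigma+L\sigma^r)\le4^L$ for large $L$.

The family $\mathcal F$ consists of the faces that fix one pair or one bin variable, so $m=2n$. An assignment to a pair is *even* or *odd* according to the parity of its sum.

The hidden data are a key pair in each phase and a key variable in each bin. For each phase $i$, bin $b$ of that phase, and position $e\le r$, the cover $C_{i,b,e}$ consists of

1. both faces of every variable in bin $b$ whose $e$th digit agrees with that of the bin's key;
2. the odd faces of all pairs of phase $i$;
3. the even faces of the key pairs of phases $1,\dots,i-1$.

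There are $K$ covers. Each cover of phase $i$ appears $\sigma^{r-i}$ times, so $k\le K\sigma^{r-1}\le2^L$.

*Small trees.* Each cover is solved by branching on the key of its bin. For a common tree, branch on the key pairs in order of phase until one is even. Then branch on the $L$ bin keys of that phase and stop. If all key pairs are odd, stop as well. The depth is at most $2r+L\le2L$.

Consider a cover of phase $i$. A leaf whose first even key pair precedes phase $i$ lies in a face of type 3. A leaf whose first even key pair is that of phase $i$ lies in a face of type 1. Every other leaf lies in a face of type 2. The tree is therefore strong at all covers.

*The order.* For two covers of different phases, the one of the later phase appears first with probability at most $1/\sigma$. So with probability at least $1-1/L$, every cover appears before any cover of a later phase does. Fix such an order of the labels $(i,b,e)$, and fix the rule's random choices.

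*A long path.* Draw the hidden data uniformly. Independently, draw $u^0$ uniformly among the binary points at which all pairs are even. Obtain $u^i$ from $u^0$ by flipping the first variable of the key pairs of phases $1,\dots,i$, and put $u=u^r$.

Let $T^{(i)}$ be the tree just before a cover of phase greater than $i$ first appears, with $T^{(r)}=T_k$. Consider the following events.

- For a phase $i$: one of the first $K$ variables on the path of $u^{i-1}$ in $T^{(i)}$ belongs to a key pair of phase $i$ or later. The tree and the point are jointly independent of these key pairs, so the probability is at most $K/\sigma$.
- For a cover $C_{i,b,e}$: just before its first appearance, one of the first $K$ variables on the path of $u$ occurs in its faces of type 1. Neither $u$ nor any other cover depends on the $e$th digit of this bin's key, so the probability is again at most $K/\sigma$.

With probability at least $1-(r+K)K/\sigma\ge1-2/L$, none of these events occurs. We claim that the path of $u$ in $T_k$ then has at least $K$ branchings. Suppose it has fewer.

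The points $u$ and $u^{i-1}$ differ only in key pairs of phase $i$ or later. Since the first event is excluded, they reach the same leaf of $T^{(i)}$, and hence of every earlier tree.

Just after $C_{i,b,e}$ first appears, their common leaf lies in a face of that cover, by Lemma 1. This face is not of type 2, because all pairs of phase $i$ are even at $u^{i-1}$. It is not of type 3, because all key pairs are odd at $u$. So it is of type 1.

Since the second event is excluded, the variable fixed by this face was not previously on the path. Each of the $K$ covers therefore lengthens the path of $u$, a contradiction.

*Counting leaves.* Given the hidden data, $T_k$ is fixed and $u$ is uniform among the points at which exactly the key pairs are odd. A leaf of depth at least $K$ constrains at least $K/2$ distinct pairs or bin variables, so it contains $u$ with probability at most $2^{-K/2}$.

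If $|T_k|<2^{K/2-1}$, the path of $u$ therefore has fewer than $K$ branchings with conditional probability greater than $1/2$. It follows that $\Pr[|T_k|<2^{K/2-1}]\le4/L$.

Adding $1/L$ for the excluded orders and averaging, some fixed choice of hidden data has failure probability at most $5/L$. Finally, $K=\Theta(L^3/\log^2L)$. ■

## 6 Conclusions

A small tree that is strong at all relevant right-hand sides need not be reachable by refinement. In the worst case, randomization, general disjunctions and unlimited computation do not improve on stacking the individual trees. On the instances of Theorem 1 with $t=2$ and fixed $\varepsilon$, keeping the tree polynomial in $k$ requires $\Omega(k/\log k)$ restarts. In random order, the same right-hand sides need no restarts and only quasi-polynomially many leaves.

Theorem 1 does not cover cuts that involve the continuous variables or depend on the right-hand side, and such cuts would solve our instances easily. Corollary 1 does not cover branching rules that inspect the first-stage data to anticipate future subproblems. The upper bounds concern tree size, and we do not claim that the rules run in polynomial time.

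Two questions remain open. The first is whether a quasi-polynomial bound holds in random order when the common tree is small but deep. The second is whether Theorem 4 extends to general disjunctions.
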